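# Graph Covers and Block Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric matrix with unit diagonal is scaled diagonally dominant exactly when its 2-covers are positive definite. We give the sharp form of this theorem for matrices with $d\times d$ blocks and covers of any degree $k$. We find a constant $\kappa_{d,k}$ with the following property: if the eigenvalues of all $k$-covers exceed $1-\kappa_{d,k}$, then the matrix is block scaled diagonally dominant and all of its covers are positive definite. For every $d$ and $k$, no smaller threshold works. The scalar theorem is the case $\kappa_{1,2}=1$. We compute $\kappa_{d,k}$ in closed form when $k=2$ or $d=2$. In general we show that $(1-\kappa_{d,k}^2)^{(d-1)/2}$ equals $1/k$ up to a factor polynomial in $d$, which determines the worst-case degree of the smallest indefinite cover up to the same factor. Finally, we find the exact constant for a single cycle.

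## 1. Introduction

A local message-passing algorithm behaves identically on a graph and on its covers. If some cover of a minimization problem is unbounded below, then no certificate of optimality that lifts to covers can exist [2]. It is therefore useful to know when such a cover exists, and how large it must be. We study these questions for the problem

$$\min_x\ \tfrac12x^T\Gamma x-h^Tx,\qquad x=(x_1,\dots,x_n),\quad x_i\in\mathbb R^d,$$

where $\Gamma$ is symmetric with $d\times d$ blocks $\Gamma_{ij}$ and positive definite diagonal blocks. After a change of variables at each node, $\Gamma_{ii}=I$. We write $R=I-\Gamma$.

For $d=1$, the min-sum algorithm converges if $\Gamma$ is walk-summable [3] or scaled diagonally dominant [4]. Ruozzi, Thaler and Tatikonda [1, Theorem 4.2] proved that each condition is equivalent to the positive definiteness of all covers, and also to that of all 2-covers (see also [2, Theorem 11]).

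We use the following block versions of the two conditions. For a matrix $M$, let $\|M\|$ be the Frobenius norm, $|M|=(MM^T)^{1/2}$, and $\|M\|_1=\operatorname{tr}|M|$.

**Definition 1.1.** $\Gamma$ is **trace walk-summable** if $\rho_*(R)<1$, where

$$\rho_*(R)=\max\Big\{\sum_{i\ne j}\|S_i^TR_{ij}S_j\|_1\ :\ S_i\in\mathbb R^{d\times d},\ \sum_i\|S_i\|^2=1\Big\}.$$

**Definition 1.2.** $\Gamma$ is **block scaled diagonally dominant** if there is an invertible block diagonal $S$ such that $B=S^T\Gamma S$ satisfies $B_{ii}\succ\sum_{j\ne i}|B_{ij}|$ for every $i$.

For $d=1$, $\rho_*(R)$ is the spectral radius of $(|R_{ij}|)_{ij}$, and both definitions are the usual ones.

When $d\ge2$, positive definiteness of the covers of a fixed degree no longer suffices. Our main result, Theorem 4.2, identifies the exact eigenvalue margin $1-\kappa_{d,k}$ that the $k$-covers must have. In particular,

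$$\kappa_{d,2}=1,\ \frac2\pi,\ \frac12,\ \frac4{3\pi},\ \frac38,\dots\quad(d=1,2,3,4,5,\dots),\qquad \kappa_{2,k}=\frac k\pi\sin\frac\pi k .$$

For $d,k\ge3$ we give an exact variational formula and two-sided estimates, but no closed form.

Several block analogues of diagonal dominance have been studied. Kamper et al. [5] treat belief propagation with nodes of arbitrary size. Watanabe [6] studies uniqueness of its fixed points under a cone condition that is weaker than preconditioned walk-summability. Zheng et al. [7] study sums of positive semidefinite matrices supported on pairs of blocks. The qualitative part of Theorem 4.2 is a duality statement in the spirit of these works. Our contribution is the threshold for covers of a given degree.

The closest quantitative result that we know is the matrix cube theorem of Ben-Tal and Nemirovski [8], whose constant was evaluated by Helton et al. [9]. Applied to the edge signings of $R$, it gives a test for 2-covers with $\kappa_{d+1,2}$ in place of $\kappa_{d,2}$. This is strictly weaker for every $d$. For example, it gives $2/\pi$ rather than $1$ in the scalar case. It also does not exploit covers of higher degree.

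Our overall method, a rotation invariant rounding matched by a rotation invariant example, is familiar from these papers and from work on Grothendieck inequalities [10]. The constant $\frac k\pi\sin\frac\pi k$ also arises in rounding to roots of unity [11].

## 2. Preliminaries

### 2.1. Covers of Block Matrices

The graph of $\Gamma$ has an edge $ij$ whenever $i\neq j$ and $\Gamma_{ij}\ne0$. A $k$-cover of this graph has $k$ copies of each node and a perfect matching above each edge.

**Definition 2.1.** A **$k$-cover** of $\Gamma$ is a matrix $\widetilde\Gamma$ with blocks $P_{ij}\otimes\Gamma_{ij}$, where the $P_{ij}$ are $k\times k$ permutation matrices, $P_{ii}=I$ and $P_{ji}=P_{ij}^T$.

Let $\rho_k(R)$ be the largest eigenvalue of any $k$-cover of $R$. The least eigenvalue of any $k$-cover of $\Gamma$ is then $1-\rho_k(R)$. Covers may be disconnected, so $\rho_k$ is nondecreasing in $k$.

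For $X,Y\in\mathbb R^{d\times k}$ with columns $x_a$ and $y_a$, put

$$m(X,Y)=\max_\tau\sum_{a=1}^k\langle x_a,y_{\tau(a)}\rangle,$$

where $\tau$ ranges over permutations. This function is symmetric, and it is convex and positively homogeneous in each argument. It satisfies $m(MX,Y)=m(X,M^TY)$ and $|m(X,Y)|\le\|X\|\|Y\|$.

A vector on a $k$-cover is a list of matrices $Z_i\in\mathbb R^{d\times k}$, with one column for each copy of node $i$. The matchings above different edges can be chosen separately, so

$$\rho_k(R)=\max\Big\{\sum_{i\ne j}m(Z_i,R_{ij}Z_j)\ :\ \sum_i\|Z_i\|^2=1\Big\}.\tag{1}$$

### 2.2. The Threshold

**Definition 2.2.** For $d\ge1$ and $k\ge2$,

$$\kappa_{d,k}=\sup\ \mathbb E\,m(X,OY).$$

The supremum is over all laws of a random $X\in\mathbb R^{d\times k}$ with $\mathbb E\|X\|^2=1$. Here $Y$ is an independent copy of $X$, and $O$ is an independent Haar distributed orthogonal matrix.

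Clearly $\kappa_{d,k}\le1$. Appending a zero column shows that $\kappa_{d,k}$ is nondecreasing in $k$. Theorem 6.1, whose proof does not use Sections 3–5, gives

$$\kappa_{d,k}>0,\qquad \kappa_{1,k}=1,\qquad \lim_{k\to\infty}\kappa_{d,k}=1.\tag{2}$$

### 2.3. Spherical Caps

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let $\theta$ have law $\sigma$. For $d\ge2$, let $p(r)$ be the measure of a cap of angular radius $r$. It is proportional to $\int_0^r\sin^{d-2}u\,du$ for $r\le\pi$, and it equals $1$ for $r\ge\pi$. We have

$$\frac{\sin^{d-1}r}{\pi d}\le p(r)\le\frac{\sin^{d-1}r}{2}\qquad(0\le r\le\pi/2),\tag{3}$$

$$p(\lambda r)\ge\lambda^{d-1}p(r)\qquad(0\le\lambda\le1,\ r>0).\tag{4}$$

For the lower bound in (3), insert a factor $\cos u$ in the integral and bound the normalizing integral by $\pi$. For the upper bound, the substitution $\sin u=v\sin r$ shows that $p(r)/\sin^{d-1}r$ increases on $(0,\pi/2]$. Inequality (4) follows from $\sin\lambda u\ge\lambda\sin u$ on $[0,\pi]$.

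## 3. Rounding and Covers

The next two lemmas show that $\kappa_{d,k}$ is the infimum of $\rho_k(R)/\rho_*(R)$ over all $n$ and all $R\ne0$.

**Lemma 3.1.** *For every $R$ and $k\ge2$, $\rho_k(R)\ge\kappa_{d,k}\,\rho_*(R)$.*

*Proof.* Fix a law as in Definition 2.2, and let $c=\mathbb E\,m(X,OY)$. With a second independent Haar matrix $O'$, define

$$\Phi(M)=\mathbb E\,m(OX,MO'Y),\qquad M\in\mathbb R^{d\times d}.$$

The function $\Phi$ is convex and positively homogeneous, and $\Phi(I)=c$. It is unchanged when $M$ is multiplied on either side by an orthogonal matrix. So it takes the value $\Phi(M)$ at every diagonal matrix that lists the singular values of $M$ in some order. Averaging over all orders gives the matrix $(\|M\|_1/d)I$. By convexity,

$$\Phi(M)\ge c\,\|M\|_1/d.$$

Let $S_1,\dots,S_n$ attain $\rho_*(R)$. Take independent copies $(O_i,X_i)$ of $(O,X)$, and set $Z_i=\sqrt d\,S_iO_iX_i$. Since $\mathbb E\,O_iX_iX_i^TO_i^T=I/d$, we have $\mathbb E\|Z_i\|^2=\|S_i\|^2$. For $i\ne j$,

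$$\mathbb E\,m(Z_i,R_{ij}Z_j)=d\,\Phi(S_i^TR_{ij}S_j)\ge c\,\|S_i^TR_{ij}S_j\|_1 .$$

By (1), every outcome satisfies $\sum_{i\ne j}m(Z_i,R_{ij}Z_j)\le\rho_k(R)\sum_i\|Z_i\|^2$. Taking expectations gives $c\,\rho_*(R)\le\rho_k(R)$. Now take the supremum over laws. □

**Lemma 3.2.** *For every $d\geq 1$, $k\ge2$ and $c>\kappa_{d,k}$, there is an $R\ne0$ with $\rho_k(R)<c\,\rho_*(R)$.*

*Proof.* Let the blocks $R_{ij}$, for $1\le i<j\le n$, be independent Haar orthogonal matrices, and let $R_{ji}=R_{ij}^T$. The choice $S_i=I/\sqrt{nd}$ shows that $\rho_*(R)\ge n-1$.

Put $\bar m(X,Y)=\mathbb E_O\,m(X,OY)$. This is nonnegative, because $\mathbb E\,O=0$. Fix $\varepsilon>0$. By the Stone–Weierstrass theorem, there are finitely many continuous functions $f_s,g_s,h_s$ such that

$$\Big|m(X,OY)-\sum_sf_s(X)g_s(O)h_s(Y)\Big|\le\varepsilon\tag{5}$$

whenever $\|X\|=\|Y\|=1$ and $O$ is orthogonal. Averaging over $O$ gives the same estimate for $\bar m$, with $\mathbb Eg_s(O)$ in place of $g_s(O)$. Below, $C_1,C_2,C_3$ depend only on these functions.

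Let $W_s$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $g_s(R_{ij})-\mathbb Eg_s(O)$. Its entries are bounded and centered, and entries on different unordered pairs are independent. In the expansion of $\operatorname{tr}(W_sW_s^T)^2$, every term with four distinct indices therefore has mean zero. Hence $\mathbb E\|W_s\|_{\rm op}^4\le C_1n^3$, and we can fix an outcome with $\sum_s\|W_s\|_{\rm op}\le C_2n^{3/4}$.

Let $\sum_i\|Z_i\|^2=1$, and write $Z_i=t_iX_i$ with $t_i\ge0$ and $\|X_i\|=1$. By (5) and $(\sum_i t_i)^2\le n$,

$$\begin{aligned}\sum_{i\ne j}\big[m(Z_i,R_{ij}Z_j)-\bar m(Z_i,Z_j)\big]&\le2\varepsilon n+\sum_s\sum_{i,j}t_if_s(X_i)\,(W_s)_{ij}\,t_jh_s(X_j)\\&\le2\varepsilon n+C_3n^{3/4}.\end{aligned}$$

The uniform law on the list $\sqrt nZ_1,\dots,\sqrt nZ_n$ is allowed in Definition 2.2. Thus

$$\sum_{i\ne j}\bar m(Z_i,Z_j)\le\sum_{i,j}\bar m(Z_i,Z_j)\le n\,\kappa_{d,k}.$$

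By (1), $\rho_k(R)\le(\kappa_{d,k}+2\varepsilon)n+C_3n^{3/4}$. Choose $\varepsilon$ small and then $n$ large. □

## 4. Covers and Block Diagonal Dominance

**Example 4.1.** Let $d=2$, let the graph be a triangle, and let each $R_{i,i+1}$ be $t>0$ times the rotation by $\phi$. The connected cover of degree $k$ is a cycle of length $3k$. Its eigenvalues are

$$1-2t\cos\Big(\frac{2\pi j}{3k}\pm\phi\Big),\qquad 0\le j<3k.$$

For $t=0.55$ and $\phi=\pi/6$, all 2-covers are positive definite, but the connected 3-cover is indefinite. For $t=1/2$ and $\phi/\pi$ irrational, all covers are positive definite, but their eigenvalues come arbitrarily close to zero.

So both cover conditions of the scalar theorem have to be modified for blocks. The following theorem modifies them optimally.

**Theorem 4.2.** *Let $\Gamma$ be symmetric with $d\times d$ blocks and $\Gamma_{ii}=I$. These four conditions are equivalent:*

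1. *$\Gamma$ is trace walk-summable.*
2. *$\Gamma$ is block scaled diagonally dominant.*
3. *There is an $\varepsilon>0$ such that $\widetilde\Gamma\succeq\varepsilon I$ for every cover $\widetilde\Gamma$.*
4. *For some $k\ge2$, every $k$-cover satisfies $\widetilde\Gamma\succ(1-\kappa_{d,k})I$.*

*The threshold is exact for every $d\ge1$ and $k\ge2$. That is, for each $c<1-\kappa_{d,k}$, some such $\Gamma$ has an indefinite cover although all of its $k$-covers satisfy $\widetilde\Gamma\succ cI$.*

*Proof.*

- $(1\Rightarrow2)$ For invertible $S_1,\dots,S_n$, define

  $$F(S)=\sum_{i\ne j}\|S_i^TR_{ij}S_j\|_1-\sum_i\|S_i\|^2+2\sum_i\log|\det S_i|.$$

  This is at most the sum of $2\log s-(1-\rho_*(R))s^2$ over all singular values $s$ of the $S_i$. So $F$ has compact superlevel sets and attains its maximum. Let $S$ be a maximizer, and let $B=S^T\Gamma S$.

  Fix $i$ and a symmetric matrix $H$, and replace $S_i$ by $S_i(I+tH)$. Writing $B_{ij}=|B_{ij}|U$ with $U$ orthogonal, we see that

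  $$\|(I+tH)B_{ij}\|_1\ge\operatorname{tr}\big((I+tH)|B_{ij}|\big),$$

  with equality at $t=0$. The terms $(i,j)$ and $(j,i)$ of $F$ are equal. Hence the change in $F$ is at least

  $$2t\operatorname{tr}\Big(H\Big(\sum_{j\ne i}|B_{ij}|-B_{ii}+I\Big)\Big)+o(t).$$

  The change is nonpositive for both signs of $t$ and every $H$. Therefore $B_{ii}-\sum_{j\ne i}|B_{ij}|=I$.

- $(2\Rightarrow3)$ The singular value decomposition gives $2|u^TMv|\le u^T|M|u+v^T|M^T|v$. Let $x=(x_{ia})$ be a vector on any cover, and write $x_{ia}=S_iz_{ia}$. Applying the inequality on each edge of the cover gives

  $$x^T\widetilde\Gamma x\ge\sum_{i,a}z_{ia}^T\Big(B_{ii}-\sum_{j\ne i}|B_{ij}|\Big)z_{ia}\ge\varepsilon\|x\|^2,$$

  where $\varepsilon>0$ depends only on $\Gamma$ and $S$.

- $(3\Rightarrow4)$ By (2), there is a $k$ with $1-\kappa_{d,k}<\varepsilon$.

- $(4\Rightarrow1)$ The hypothesis says that $\rho_k(R)<\kappa_{d,k}$. Lemma 3.1 then gives $\rho_*(R)<1$.

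For the last claim, Lemma 3.2 provides an $R$ with $\rho_k(R)<(1-c)\rho_*(R)$. Rescale it so that $\rho_*(R)>1$ and $\rho_k(R)<1-c$. The $k$-covers of $I-R$ then have all eigenvalues above $c$. By Lemma 3.1 and (2), $\rho_\ell(R)>1$ for large $\ell$, so some $\ell$-cover is indefinite. □

With the values from Theorem 6.1, we obtain three special cases.

1. For $d=1$, condition 4 with $k=2$ says that all 2-covers are positive definite. This recovers [1, Theorem 4.2].
2. For $d=3$, all covers are positive definite as soon as the eigenvalues of all 2-covers exceed $1/2$. The number $1/2$ cannot be lowered.
3. For $d\ge2$ and any $k$, some matrix has an indefinite cover although all of its covers of degree at most $k$ are positive definite.

## 5. Weak Block Dominance

The semidefinite version of the theorem needs no uniformity assumption. It extends the corresponding statement in [1, Section 5].

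**Theorem 5.1.** *We have $\kappa_{d,k}\rho_*(R)\le\rho_k(R)\le\rho_*(R)$, and so $\rho_k(R)\to\rho_*(R)$. Consequently, these conditions are equivalent:*

1. *$\rho_*(R)\le1$.*
2. *$\Gamma+\varepsilon I$ is block scaled diagonally dominant for every $\varepsilon>0$.*
3. *Every cover of $\Gamma$ is positive semidefinite.*

*Proof.* If $t>\rho_*(R)$, then all covers of $I-R/t$ are positive definite by Theorem 4.2. Hence $\rho_k(R)<t$. Together with Lemma 3.1 and (2), this proves the first sentence and $(1\Leftrightarrow3)$. For $(1\Leftrightarrow2)$, apply Theorem 4.2 to $I-R/(1+\varepsilon)$. □

## 6. The Value of the Threshold

**Theorem 6.1.** *There is an absolute constant $C$ such that the following hold.*

*(a) For $d\ge1$, $\kappa_{d,2}=\mathbb E|\theta_1|$.*

*(b) For $k\ge2$, $\kappa_{2,k}=\frac k\pi\sin\frac\pi k$.*

*(c) For all $d,k\ge2$,*

$$\frac2{ek}\le(1-\kappa_{d,k}^2)^{(d-1)/2}\le\frac{Cd^{11}}k .$$

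*(d) As $k\to\infty$, $(1-\kappa_{d,k}^2)^{(d-1)/2}=k^{-1+o(1)}$ uniformly in $d\ge2$.*

We have not optimized the exponent 11. The proof occupies Sections 6.1–6.3.

### 6.1. Covers of Degree Two

Write the columns of $X$ as $(u\pm v)/\sqrt2$ and those of $Y$ as $(u'\pm v')/\sqrt2$. Then $\|X\|^2=\|u\|^2+\|v\|^2$, and

$$m(X,OY)=\langle u,Ou'\rangle+|\langle v,Ov'\rangle|.$$

The expectation is $(\mathbb E\|v\|)^2\,\mathbb E|\theta_1|$. This is at most $\mathbb E|\theta_1|$, with equality when $u=0$ and $\|v\|=1$. This proves (a).

### 6.2. Blocks of Size Two

A matching cannot do better than sending each point to its nearest neighbor. This leads to a comparison with the quantization error

$$D_{d,k}=\inf_{z_1,\dots,z_k\in\mathbb R^d}\mathbb E\min_a\|\theta-z_a\|^2 .$$

**Lemma 6.2.** $\kappa_{d,k}^2\le1-D_{d,k}$.

*Proof.* For fixed $X$, $Y$ and $t>0$,

$$t^2\|X\|^2-2t\,m(X,OY)+\|Y\|^2=\min_\tau\sum_a\|tx_a-Oy_{\tau(a)}\|^2\ge\sum_b\min_a\|Oy_b-tx_a\|^2 .$$

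Each $Oy_b$ is uniform on the sphere of radius $\|y_b\|$. So the right side has mean at least $D_{d,k}\|Y\|^2$. Averaging also over $X$ and $Y$ gives $2t\kappa_{d,k}\le t^2+1-D_{d,k}$. Take $t=\kappa_{d,k}$, which is positive by (a). □

*Proof of (b).* Let the columns of $X=Y$ form a regular $k$-gon of radius $k^{-1/2}$. Up to their order, the columns of $OY$ form the same polygon rotated by a uniform angle $\phi\in[-\pi/k,\pi/k]$. Hence $\kappa_{2,k}\ge\mathbb E\cos\phi=\frac k\pi\sin\frac\pi k$.

For the converse, fix $z_1,\dots,z_k$ and partition the circle into nearest-neighbor cells $V_a$. Write $\sigma(V_a)=\phi_a/\pi$, so that $\sum_a\phi_a=\pi$. Among sets $V$ of a given measure, an arc maximizes $\|\int_V\theta\,d\sigma\|$. Thus $\|\int_{V_a}\theta\,d\sigma\|\le(\sin\phi_a)/\pi$. Completing the square in $z_a$ gives

$$\int_{V_a}\|\theta-z_a\|^2d\sigma\ge\frac{\phi_a-g(\phi_a)}\pi,\qquad g(\phi)=\frac{\sin^2\phi}\phi=\int_0^1\sin(2s\phi)\,ds .$$

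The integral formula shows that $g$ is concave on $[0,\pi/2]$. Its tangent at $\pi/2$ is $4(\pi-\phi)/\pi^2$. This tangent lies above $g$ on $[\pi/2,\pi]$, because with $u=\phi-\pi/2$,

$$\sin^2\phi=1-\sin^2u\le1-(2u/\pi)^2=4\phi(\pi-\phi)/\pi^2 .$$

So $g$ has a concave majorant on $[0,\pi]$ that agrees with it on $[0,\pi/2]$. By Jensen's inequality, $\sum_ag(\phi_a)\le kg(\pi/k)$. Therefore $1-D_{2,k}\le(\frac k\pi\sin\frac\pi k)^2$, and Lemma 6.2 finishes the proof. □

### 6.3. General Blocks and Covers

*Proof of (c).* For $u<1$ and any $z$, the set $\{\theta:\|\theta-z\|^2\le u\}$ lies in a cap of radius $\arcsin\sqrt u$. Put $u_0=(2/k)^{2/(d-1)}\le1$. By (3) and a union bound,

$$D_{d,k}\ge\int_0^{u_0}\Big(1-\frac k2u^{(d-1)/2}\Big)du=\frac{d-1}{d+1}\,u_0 .$$

Since $(\frac{d-1}{d+1})^{(d-1)/2}\ge1/e$, Lemma 6.2 gives the lower bound.

The upper bound is trivial for $k<2d^{10}$. Otherwise, choose $r\in(0,\pi/2]$ with $kp(r)=d^{10}$. Lemma A.1 divides the sphere into $k$ cells of equal measure and diameter at most $12r$. Let the columns of $\sqrt k\,X$ be independent uniform points, one from each cell. Given $O$, the columns of $\sqrt k\,OY$ are sampled in the same way from the rotated partition. Lemma A.3 then gives

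$$1-\kappa_{d,k}\le(1+A/d)(1-\cos r)$$

with an absolute constant $A$.

It follows that $1-\kappa_{d,k}^2\le(1+A/d)\sin^2r$. This is immediate if $\kappa_{d,k}\ge\cos r$. Otherwise, multiply the last display by $1+\kappa_{d,k}\le1+\cos r$. Finally, (3) gives

$$(1-\kappa_{d,k}^2)^{(d-1)/2}\le e^{A/2}\,\pi d\,p(r)=\pi e^{A/2}d^{11}/k.\qquad\square$$

*Proof of (d).* Part (c) gives the lower bound for all $d$, and the upper bound for $d\le(\log k)^2$. So let $d>(\log k)^2$.

Let $X$ and $OY$ have columns $g_a/\sqrt{dk}$ and $g'_b/\sqrt{dk}$, where the $g_a$ and $g_b'$ are independent standard Gaussian vectors. Put $\delta=(\log k)^{-1/4}$. The bound $\Pr(\chi_d^2\le(1-\delta)d)\le e^{-d\delta^2/4}$ shows that, with probability $1-o(1)$,

$$\|g_b'-g_c'\|^2\ge2(1-\delta)d\quad\text{for all }b\ne c.\tag{6}$$

Match greedily, so that each $g_a$ in turn takes the unused $g'_b$ with the largest inner product. Condition on all the $g'_b$ and on $g_1,\dots,g_{a-1}$, and suppose that $j$ vectors are unused. The inner product gained at this step always has nonnegative conditional mean.

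The Sudakov–Fernique inequality [16, Section 7.2] states that centered Gaussian vectors $\xi,\eta$ with $\mathbb E(\xi_b-\xi_c)^2\ge\mathbb E(\eta_b-\eta_c)^2$ for all $b,c$ satisfy $\mathbb E\max\xi_b\ge\mathbb E\max\eta_b$. Under (6), the conditional mean is therefore at least $\sqrt{(1-\delta)d}\,\gamma_j$. Here $\gamma_j\sim\sqrt{2\log j}$ is the expected maximum of $j$ independent standard normals. Summing over $j$ gives

$$\kappa_{d,k}\ge(1-o(1))\sqrt{2\log k/d}.$$

Hence $(1-\kappa_{d,k}^2)^{(d-1)/2}\le e^{-(d-1)\kappa_{d,k}^2/2}\le k^{-1+o(1)}$. □

We can now say how large the smallest indefinite cover may be. The answer does not depend on the number of nodes.

**Corollary 6.3.** *Let $d,k\ge2$ and $\rho>1$, and put $N=(1-\rho^{-2})^{-(d-1)/2}$.*

1. *If $k>Cd^{11}N$, then every $\Gamma$ with $\rho_*(R)=\rho$ has an indefinite $k$-cover.*
2. *If $k<2N/e$, then some $\Gamma$ with $\rho_*(R)=\rho$ has all covers of degree at most $k$ positive definite.*

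*Proof.* By Theorem 6.1(c), $\kappa_{d,k}>1/\rho$ in the first case and $\kappa_{d,k}<1/\rho$ in the second. Apply Lemma 3.1 in the first case. In the second, rescale the matrix given by Lemma 3.2 with $c=1/\rho$. □

### 6.4. A Single Cycle

The examples in Lemma 3.2 use complete graphs. On a cycle the loss is smaller, and it can again be computed exactly.

**Theorem 6.4.** *If the graph of $\Gamma$ is a cycle of length $n\ge3$, then $\rho_k(R)\ge\cos\frac{\pi}{nk}\cdot\rho_*(R)$. For all $d,k\ge2$, some $R$ on this cycle attains equality.*

*Proof.* Write $R=L+L^T$, where $L$ contains the blocks $R_{i,i+1}$, with indices modulo $n$. The connected cover of degree $\ell$ is a cycle of length $n\ell$. The vectors $x_j=z^ju_{j\bmod n}$, with $z^{n\ell}=1$ and $u\in\mathbb C^{nd}$, span all vectors on this cover. So its eigenvalues are those of the matrices $zL+\bar zL^T$ with $z^{n\ell}=1$.

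By Theorem 5.1, $\rho_*(R)=2\max_{\|u\|=1}|u^*Lu|$. For a maximizing $u$, some $z$ with $z^{nk}=1$ brings the argument of $z\,u^*Lu$ within $\pi/(nk)$ of zero. This proves the inequality.

For equality, let each $R_{i,i+1}$ be the rotation by $\phi=\pi/(nk)$, padded with zeros if $d>2$. Then $\rho_*(R)=2$. The nonzero eigenvalues of a connected cover of degree $\ell\le k$ have the form $2\cos(\frac{2\pi j}{n\ell}\pm\phi)$. Since $\frac{2\pi}{n\ell}\ge2\phi$, none of them exceeds $2\cos\phi$. □

## References

[1] N. Ruozzi, J. Thaler, and S. Tatikonda, "Graph covers and quadratic minimization," *Allerton Conference on Communication, Control, and Computing*, 2009.

[2] N. Ruozzi and S. Tatikonda, "Message-passing algorithms for quadratic minimization," *J. Mach. Learn. Res.*, vol. 14, 2013. Numbering as in arXiv:1212.0171.

[3] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, 2006.

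[4] C. C. Moallemi and B. Van Roy, "Convergence of the min-sum algorithm for convex optimization," arXiv:0705.4253.

[5] F. Kamper, S. J. Steel, and J. A. du Preez, "On the convergence of Gaussian belief propagation with nodes of arbitrary size," *J. Mach. Learn. Res.*, paper 18-040.

[6] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[7] Y. Zheng, A. Sootla, and A. Papachristodoulou, "Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization," *IEEE Trans. Automat. Control*, vol. 68, 2023.

[8] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, vol. 12, 2002.

[9] J. W. Helton, I. Klep, S. McCullough, and M. Schweighofer, "Dilations, linear matrix inequalities, the matrix cube problem and beta distributions," *Mem. Amer. Math. Soc.*, 2019. arXiv:1412.1481.

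[10] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, 2006.

[11] A. M.-C. So, J. Zhang, and Y. Ye, "On approximating complex quadratic optimization problems via semidefinite programming relaxations," *Math. Program.*, vol. 110, 2007.

[12] M. Talagrand, "Matching random samples in many dimensions," *Ann. Appl. Probab.*, vol. 2, 1992.

[13] G. Gigante and P. Leopardi, "Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces," *Discrete Comput. Geom.*, vol. 57, 2017.

[14] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," *FOCS*, 1998.

[15] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *NIPS*, 2017.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

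## A. Matchings on the Sphere

Here we prove the matching estimate used in Theorem 6.1(c). Talagrand [12] showed that, for large samples from a cube of high dimension, an optimal matching nearly attains the volume bound. We need a version on the sphere that is uniform in the sample size. Lemma A.1 uses the spanning tree argument of [13], and Lemma A.2 uses the random ball partition of [14]. The repair of row and column sums in Lemma A.3 is as in [15].

Throughout, $d\ge2$, distances are angular, and $B(\xi,s)$ is the closed cap of radius $s$ about $\xi$.

**Lemma A.1.** *If $p(r)\ge1/k$, the sphere has a partition into $k$ cells of measure $1/k$ and diameter at most $12r$.*

*Proof.* Take a maximal set of centers at pairwise distance at least $2r$. The Voronoi region $V_z$ of a center $z$ has measure at least $p(r)\ge 1/k$ and lies in $B(z,2r)$. Join two centers if their distance is at most $4r$. The resulting graph is connected because the sphere is. Choose a rooted spanning tree and process it from the leaves upward.

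At $z$, collect $V_z$ together with the sets passed up by the children of $z$. Pass to the parent a subset of $V_z$ of measure less than $1/k$, chosen so that the measure of what remains is a multiple of $1/k$. Cut what remains into cells of measure $1/k$. These cells lie in $B(z,6r)$. Nothing is left over at the root, since the total measure is $1$. □

**Lemma A.2.** *For $0<s<t$, the sphere has a finite partition into parts of diameter at most $2t$ such that the points $\xi$ for which $B(\xi,s)$ meets more than one part have measure at most $2ds/t$.*

*Proof.* Draw independent uniform centers $z_1,z_2,\dots$, and assign each point to the first center within distance $t$. Almost surely, finitely many centers suffice. The cap $B(\xi,s)$ lies in one part if the first center to land in $B(\xi,t+s)$ lands in $B(\xi,t-s)$. By (4), this has probability

$$\frac{p(t-s)}{p(t+s)}\ge\Big(\frac{t-s}{t+s}\Big)^{d-1}\ge1-\frac{2ds}t .$$

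Average over $\xi$ and fix a suitable outcome. □

**Lemma A.3.** *Let $r\le\pi/2$ and $kp(r)=d^{10}$. Let $\{C_a\}$ and $\{C'_b\}$ be two partitions as in Lemma A.1, and let $x_a\in C_a$ and $y_b\in C'_b$ be independent uniform points. There is an absolute constant $A$ such that*

$$\mathbb E\min_\tau\frac1k\sum_a\big(1-\langle x_a,y_{\tau(a)}\rangle\big)\le(1+A/d)(1-\cos r).$$

*Proof.* By Birkhoff's theorem, it suffices to construct a nonnegative $k\times k$ matrix whose row and column sums are $1/k$ and whose expected cost obeys this bound. The cost per unit mass at $(a,b)$ is $1-\langle x_a,y_b\rangle$.

*A coarse partition.* Apply Lemma A.2 with $s=13r$ and $t=13d^2r$, and denote its parts by $Q$. Call a cell $C_a$ or $C'_b$ *inner* if all points within distance $r$ of its points lie in a single part. Call it *outer* otherwise. If $\xi$ belongs to an outer cell, then $B(\xi,13r)$ meets more than one part. So in each of the two partitions, the outer cells have total measure at most $2/d$.

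Let $\lambda_a$ be the point mass at $x_a$ if $C_a$ is inner, and the uniform probability measure on $C_a$ if it is outer. In both cases

$$\mathbb E\lambda_a=k\,\sigma|_{C_a},\qquad\lambda_a(Q)=k\,\sigma(C_a\cap Q)\ \text{ for every }Q.$$

Define $\lambda'_b$ in the same way from $y_b$ and $C'_b$.

*An approximate matching in each part.* Fix $Q$, and put

$$w(\xi,\eta)=\frac{\mathbf 1[\xi,\eta\in Q,\ \operatorname{dist}(\xi,\eta)\le r]}{p(r)},\qquad v(\xi)=\mathbf 1_Q(\xi)-\int w(\xi,\eta)\,d\sigma(\eta).$$

The kernel $w$ is symmetric. The function $v$ is nonnegative and vanishes on the inner cells of both partitions. Define

$$T_{ab}=\frac1{k^2}\iint w\,d\lambda_a\,d\lambda'_b,\qquad N^Q_{ab}=T_{ab}+\int_{C_a\cap C'_b}v\,d\sigma .$$

The target row and column sums for $N^Q$ are $\alpha_a=\sigma(C_a\cap Q)$ and $\beta_b=\sigma(C'_b\cap Q)$. Both families of targets sum to $\sigma(Q)$.

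Condition on $x_a$. Then

$$\mathbb E\sum_bT_{ab}=\frac1k\int(\mathbf 1_Q-v)\,d\lambda_a=\alpha_a-\int_{C_a}v\,d\sigma .$$

So the sum of row $a$ of $N^Q$ has conditional mean $\alpha_a$. The variables $T_{a1},\dots,T_{ak}$ are conditionally independent, and

$$0\le T_{ab}\le\frac{\lambda_a(Q)}{k^2p(r)}=d^{-10}\alpha_a .$$

The row sum therefore has conditional variance at most $d^{-10}\alpha_a^2$, and its expected distance from $\alpha_a$ is at most $d^{-5}\alpha_a$. The same argument applies to the columns. Let $e_Q$ be the total absolute error in the row and column sums of $N^Q$. Then $\mathbb E\sum_Qe_Q\le2d^{-5}$.

*Repair.* Scale down to its target each row of $N^Q$ that exceeds it. Then do the same for the columns. The remaining mass is at least $\sigma(Q)-e_Q$. The row deficits and column deficits are now nonnegative and have the same total, which is at most $e_Q$.

Fill these deficits by adding a nonnegative matrix of rank at most one. It is supported on pairs of cells that both meet $Q$. The sum of the repaired matrices over all $Q$ has every row and column sum equal to $1/k$.

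*Cost.* The mass of this sum is of three kinds.

- Original mass between two inner cells joins points at distance at most $r$. Its total is at most $1$.
- Original mass involving an outer cell joins points at distance at most $25r$. Its expected total is at most $4/d$, by the row and column means computed above.
- Added mass joins points at distance at most $(26d^2+24)r\le32d^2r$. Its expected total is at most $2d^{-5}$.

If $\ell\ge1$ and $0\le\phi\le\min(\ell r,\pi)$, then $\sin(\phi/2)\le\ell\sin(r/2)$. Equivalently, $1-\cos\phi\le\ell^2(1-\cos r)$. The expected cost is therefore at most

$$\Big(1+\frac{4\cdot25^2}d+\frac{2\cdot32^2}d\Big)(1-\cos r).\qquad\square$$
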